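\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\tY}{\widetilde{Y}}

\begin{document}

\title{A Short Proof of the Limit Shape Theorem for the Generalized Inverse Gaussian-Poisson Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sichel's generalized inverse Gaussian-Poisson (GIGP) distribution is a model for count data with three parameters, $\nu$, $\alpha$ and $\theta$. Bogachev, Nuermaimaiti and Voss showed that the scaled Young diagram of a GIGP sample converges in probability to an incomplete gamma function, uniformly away from the origin. Here $\nu\ge-1$ and $\alpha\ge0$ are fixed, with $(\nu,\alpha)\ne(-1,0)$, while $\theta\to1-$ and the sample grows fast enough for the vertical scale to diverge. We give a short, self-contained proof of this theorem in its full generality. The expected diagram is written as a single integral of a Poisson tail probability, whose limit follows from Chebyshev's inequality and dominated convergence. Monotonicity then reduces uniform convergence to convergence at finitely many points. The proof uses no Bessel function asymptotics, Stirling's formula, Riemann sums, martingales or empirical process inequalities.
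\end{abstract}

\medskip\noindent
\emph{Keywords:} count data; GIGP distribution; Poisson mixtures; Young diagrams; limit shape

\medskip\noindent
\emph{MSC\,2020:} Primary 62E17; Secondary 60F05

\section{Introduction}

Count data often record how many ``items'' were produced by each of a number of ``sources'', such as papers by authors or occurrences in a text by words. Stacking the outputs in decreasing order gives a \emph{Young diagram}. If the boundary of this random diagram, suitably scaled, approaches a deterministic curve, then the curve is called the \emph{limit shape}.

A widely used model for such data is the \emph{generalized inverse Gaussian-Poisson (GIGP)} distribution of Sichel \cite{Sichel1971,Sichel1985}, in which each source has a Poisson output with a random rate. Its limit shape was found by Bogachev, Nuermaimaiti and Voss \cite[Theorem~4.1]{BNV}.\footnote{Part of that material also appears in the thesis \cite[Ch.\,5]{Thesis}. Our comparisons refer to \cite{BNV}; we are not aware of any subsequent simplification.} In the regime recalled in Section~\ref{sec:4.1}, the limit shape is the incomplete gamma function
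\begin{equation}\label{eq:phi}
\varphi_\nu(x)=\int_x^\infty s^{\nu-1}\,\rme^{-s}\,\rmd s\qquad(x>0).
\end{equation}

The proof in \cite{BNV} starts from the individual frequencies, which involve the Bessel function $K_\nu$. These are approximated by means of Stirling's formula and the asymptotics of $K_\nu$ for large order and for small argument. The boundary case $\alpha=0$ takes further expansions and leads to three separate distributions. The approximate frequencies are then added up as a Riemann sum over a half-line. Finally, uniform convergence is obtained from a martingale in inverted time and the Doob--Kolmogorov inequality. An alternative to this last step, based on empirical processes, is also proposed there (see Remark~\ref{rm:emp}).

In this paper, we prove the same theorem without approximating any individual frequency. Summing first, inside the Poisson mixture, gives the exact formula \eqref{eq:exact} for the expected diagram. It holds for all the parameter values concerned and already displays the integrand of \eqref{eq:phi}. The remaining work is to pass to the limit under the integral sign, identify a constant, and apply Chebyshev's inequality at finitely many points.

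The ingredients are classical. The mixture representation is Sichel's, and the zero-truncated laws with $\alpha=0$ go back to Fisher \cite{Fisher} for $\nu=0$ and to Engen \cite{Engen} for $-1<\nu<0$. That a scaled Poisson mixture approaches its mixing distribution is the idea behind the Laplace inversion formula in Feller \cite[Sec.\,VII.6]{Feller}; see also Adell and de la Cal \cite{Adell}, and Kuba \cite{Kuba}, who uses Chebyshev's inequality. This principle alone is not enough when $\nu\le0$, because the limiting mixing measure $s^{\nu-1}\rme^{-s}\,\rmd s$ has infinite mass near zero. The one-line bound \eqref{eq:dom} deals with that difficulty. Our last step combines the binomial variance bound, as used in \cite[Theorem~4.4]{BNV}, with the finite-grid argument from the theorems of P\'olya and Glivenko--Cantelli \cite[Lemma~2.11, Theorem~19.1]{vdV}. Monotonicity is exploited in \cite[Lemma~4.3]{BNV} for the expected diagrams; here it is applied to the random ones. None of these limit theorems is assumed below.

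Section~\ref{sec:2} fixes the notation. In Section~\ref{sec:3}, we define the GIGP distribution and put all its cases into one mixture formula. The theorem is stated in Section~\ref{sec:4.1} and proved in Sections \ref{sec:4.2} to~\ref{sec:4.4}, and Section~\ref{sec:5} gives a brief summary.

\section{Setting and notation}\label{sec:2}

Let $X_1,\dots,X_M$ be the outputs of $M$ sources. They are independent random variables with values in $\{0,1,2,\dots\}$ and common distribution $\PP(X_i=j)=f_j$. The boundary of the Young diagram and its version with scaling coefficients $A,B>0$ are
\begin{equation*}
Y(x)=\#\{i\le M\colon X_i\ge x\},\qquad \tY(x)=\frac{Y(Ax)}{B}\qquad(x\ge0).
\end{equation*}
Both functions are non-increasing. Since $Y(Ax)$ is binomial with parameters $M$ and $\PP(X_1\ge Ax)$, its variance does not exceed its mean, and so
\begin{equation}\label{eq:moments}
\EE\bigl(\tY(x)\bigr)=\frac{M}{B}\,\PP(X_1\ge Ax),\qquad
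\Var\bigl(\tY(x)\bigr)\le\frac{\EE\bigl(\tY(x)\bigr)}{B}.
\end{equation}

We write $\Pi_\lambda$ for a Poisson random variable with mean $\lambda$. Recall that $\Var(\Pi_\lambda)=\lambda$ and $\EE\bigl(\Pi_\lambda(\Pi_\lambda-1)\bigr)=\lambda^2$. The notation $u\sim v$ means that $u/v\to1$.

\section{The GIGP model}\label{sec:3}

\subsection{The distribution and its boundary case}

For $\nu\in\RR$, $\alpha>0$ and $0<\theta<1$, the GIGP probability distribution is given by
\begin{equation}\label{eq:GIGP}
f_j=\frac{(1-\theta)^{\nu/2}}{K_\nu\bigl(\alpha\sqrt{1-\theta}\,\bigr)}\cdot
\frac{(\alpha\theta/2)^j}{j!}\,K_{\nu+j}(\alpha)\qquad(j\ge0).
\end{equation}
The only fact we need about the modified Bessel function $K_\mu$ is its integral representation \cite[10.32.10 with 10.27.3]{NIST}, which may be taken as its definition:
\begin{equation}\label{eq:K}
2\,(z/2)^{\mu}K_\mu(z)=\int_0^\infty t^{\mu-1}\,\rme^{-t-z^2/(4t)}\,\rmd t
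\qquad(\mu\in\RR,\ z>0).
\end{equation}

For $\alpha=0$ and $\nu>-1$, the distribution is defined as the limit, as $\alpha\to0+$, of the zero-truncated frequencies $f_j/(1-f_0)$, $j\ge1$. If $\nu>0$, one may also take the limit without truncation. Both conventions occur in \cite[Secs.\ 3.2 and 4.1]{BNV}, and we cover both. Let $j_0$ be the smallest possible output, so that $j_0=1$ in the truncated case and $j_0=0$ otherwise. In particular, $j_0=0$ whenever $\alpha>0$.

\subsection{A common mixture formula}

From now on, we put
\[
h:=1-\theta,\qquad a:=\alpha^2/4.
\]

\begin{lemma}\label{lm:mix}
In each of the above cases the distribution is well defined, and
\begin{equation}\label{eq:mix}
f_j=\frac{1}{Z(h)}\int_0^\infty \PP(\Pi_{\theta t}=j)\;t^{\nu-1}\,\rme^{-ht-a/t}\,\rmd t\qquad(j\ge j_0),
\end{equation}
where
\begin{equation}\label{eq:Z}
Z(h):=\int_0^\infty\bigl(\rme^{-ht}-j_0\,\rme^{-t}\bigr)\,t^{\nu-1}\,\rme^{-a/t}\,\rmd t\in(0,\infty).
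\end{equation}
\end{lemma}

\begin{proof}
Since $\theta+h=1$, the integral in \eqref{eq:mix} equals
\[
w_j:=\frac{\theta^j}{j!}\int_0^\infty t^{\nu+j-1}\,\rme^{-t-a/t}\,\rmd t,
\]
and summing the exponential series gives $\sum_{j\ge j_0}w_j=Z(h)$. If $\alpha>0$ then, by \eqref{eq:K}, the weights $w_j$ are proportional to the probabilities \eqref{eq:GIGP}. Hence \eqref{eq:mix} holds for the distribution \eqref{eq:GIGP}, with $j_0=0$, and for its zero truncation, with $j_0=1$.

As $a\downarrow0$, both $w_j$ and $Z(h)$ increase to their values at $a=0$, by monotone convergence. It remains to see that $Z(h)$ is finite there. For $j_0=0$ this holds because $\nu>0$, and for $j_0=1$ because $\nu>-1$ and $0<\rme^{-ht}-\rme^{-t}\le t\,\rme^{-ht}$.
\end{proof}

\section{The limit shape}\label{sec:4}

\subsection{Scaling coefficients and statement of the theorem}\label{sec:4.1}

Limits are taken along any sequence of pairs $(M,\theta)$ satisfying the following assumptions, which are those of \cite[Sec.\,4.1]{BNV}.

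\begin{assumption}\label{as:theta}
The parameters $\nu\ge-1$ and $\alpha\ge0$ are fixed, with $(\nu,\alpha)\ne(-1,0)$, while $M\to\infty$ and $\theta\to1-$ (that is, $h\to0+$).
\end{assumption}

\begin{assumption}\label{as:AB}
The scaling coefficients are $A=-1/\log\theta$ and
\begin{equation}\label{eq:B}
B=\begin{cases}
M/\Gamma(\nu)&(\nu>0,\ \alpha\ge0),\\[.2pc]
M/(-\log h)&(\nu=0,\ \alpha\ge0),\\[.2pc]
M\,(ah)^{-\nu}/\Gamma(-\nu)&(\nu<0,\ \alpha>0),\\[.2pc]
M\,(-\nu)\,h^{-\nu}/\Gamma(\nu+1)&(-1<\nu<0,\ \alpha=0).
\end{cases}
\end{equation}
\end{assumption}

\begin{assumption}\label{as:B}
The sample size $M$ grows fast enough that $B\to\infty$.
\end{assumption}

\begin{theorem}[Bogachev, Nuermaimaiti and Voss \cite{BNV}]\label{th:main}
Let Assumptions \ref{as:theta} to \ref{as:B} hold. Then, for all $\varepsilon>0$ and $\delta>0$,
\[
\PP\Bigl(\,\sup_{x\ge\delta}\bigl|\tY(x)-\varphi_\nu(x)\bigr|\ge\varepsilon\Bigr)\to0.
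\]
\end{theorem}

\subsection{Asymptotics of the normalizing constant}\label{sec:4.2}

We first check that the four lines of \eqref{eq:B} express a single relation.

\begin{lemma}\label{lm:Z}
Under Assumptions \ref{as:theta} and \ref{as:AB}, we have $h^\nu Z(h)\sim M/B$.
\end{lemma}

\begin{proof}
Let $\nu\ge0$. We may differentiate \eqref{eq:Z} under the integral sign, because $t^\nu\rme^{-ct}$ is integrable for every $c>0$. Substituting $s=ht$ and using dominated convergence, we get
\[
-Z'(h)=h^{-\nu-1}\int_0^\infty s^{\nu}\,\rme^{-s-ah/s}\,\rmd s\sim\Gamma(\nu+1)\,h^{-\nu-1}.
\]
By l'H\^opital's rule, $Z(h)\sim\Gamma(\nu)\,h^{-\nu}$ if $\nu>0$, and $Z(h)\sim-\log h$ if $\nu=0$.

Let $\nu<0$. Then, by monotone convergence as $h\downarrow0$,
\[
Z(h)\to\begin{cases}
\displaystyle\int_0^\infty t^{\nu-1}\,\rme^{-a/t}\,\rmd t=a^\nu\,\Gamma(-\nu)&(\alpha>0),\\[.9pc]
\displaystyle\int_0^\infty t^{\nu-1}\,(1-\rme^{-t})\,\rmd t=\frac{\Gamma(\nu+1)}{-\nu}&(\alpha=0).
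\end{cases}
\]
The first integral is evaluated by substituting $u=a/t$, and the second by parts. All four results agree with \eqref{eq:B}.
\end{proof}

\subsection{Convergence of the expected diagrams}\label{sec:4.3}

\begin{proposition}\label{pr:mean}
Under Assumptions \ref{as:theta} and \ref{as:AB}, we have $\EE\bigl(\tY(x)\bigr)\to\varphi_\nu(x)$ for every $x>0$.
\end{proposition}

\begin{proof}
Sum \eqref{eq:mix} over the integers $j\ge Ax$, all of which satisfy $j\ge1\ge j_0$, and substitute $s=ht$. By \eqref{eq:moments}, this gives
\begin{equation}\label{eq:exact}
\EE\bigl(\tY(x)\bigr)=\frac{M}{B\,h^\nu Z(h)}
\int_0^\infty\PP\bigl(\Pi_{\theta s/h}\ge Ax\bigr)\,\rme^{-ah/s}\,s^{\nu-1}\,\rme^{-s}\,\rmd s.
\end{equation}
The factor in front of the integral tends to $1$ by Lemma~\ref{lm:Z}.

Write $\lambda=\theta s/h$. The inequalities $h\le-\log\theta\le h/\theta$ give $\theta s\le\lambda/A\le s$. Thus, for fixed $s>0$, the random variable $\Pi_\lambda/A$ has mean $\lambda/A\to s$ and variance $\lambda/A^2\le s/A\to0$. By Chebyshev's inequality, $\PP(\Pi_\lambda\ge Ax)$ tends to $1$ if $s>x$ and to $0$ if $s<x$. Also, $\rme^{-ah/s}\to1$.

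As soon as $Ax\ge2$, Markov's inequality gives, for all $s>0$,
\begin{equation}\label{eq:dom}
\PP(\Pi_\lambda\ge Ax)\le\PP\bigl(\Pi_\lambda(\Pi_\lambda-1)\ge\tfrac12(Ax)^2\bigr)
\le\frac{2\lambda^2}{(Ax)^2}\le\frac{2s^2}{x^2}.
\end{equation}
The integrand in \eqref{eq:exact} is therefore at most $2x^{-2}s^{\nu+1}\rme^{-s}$, which is integrable since $\nu\ge-1$. By dominated convergence, the integral tends to $\int_x^\infty s^{\nu-1}\rme^{-s}\,\rmd s=\varphi_\nu(x)$.
\end{proof}

\subsection{Uniform convergence of the random diagrams}\label{sec:4.4}

\begin{proof}[Proof of Theorem \ref{th:main}]
Put $D(x):=\tY(x)-\varphi_\nu(x)$. For each $x>0$, Proposition~\ref{pr:mean} gives $\EE\bigl(D(x)\bigr)\to0$. Since $B\to\infty$, the bound in \eqref{eq:moments} then gives $\Var\bigl(D(x)\bigr)\to0$. Hence $\EE\bigl(D(x)^2\bigr)\to0$.

Set $\tY(\infty)=\varphi_\nu(\infty)=D(\infty)=0$. As $\varphi_\nu$ is continuous and decreases to zero, we can fix points $\delta=x_0<x_1<\dots<x_n=\infty$, independent of $M$ and $\theta$, such that $\varphi_\nu(x_k)-\varphi_\nu(x_{k+1})\le\varepsilon/2$ for all $k<n$. Both $\tY$ and $\varphi_\nu$ are non-increasing, so
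\[
D(x_{k+1})-\tfrac12\varepsilon\le D(x)\le D(x_k)+\tfrac12\varepsilon\qquad(x_k\le x<x_{k+1}).
\]
It follows that $\sup_{x\ge\delta}|D(x)|\le\max_{k<n}|D(x_k)|+\varepsilon/2$. By Chebyshev's inequality,
\[
\PP\Bigl(\,\sup_{x\ge\delta}|D(x)|\ge\varepsilon\Bigr)
\le\sum_{k=0}^{n-1}\PP\bigl(|D(x_k)|\ge\tfrac12\varepsilon\bigr)
\le\frac{4}{\varepsilon^2}\sum_{k=0}^{n-1}\EE\bigl(D(x_k)^2\bigr)\to0.\qedhere
\]
\end{proof}

\begin{remark}\label{rm:delta}
For $\nu>0$, one may take $\delta=0$. Indeed, $\varphi_\nu$ is then continuous on $[0,\infty)$ and $\tY(0)=M/B=\Gamma(\nu)=\varphi_\nu(0)$, so the grid can start at $x_0=0$.
\end{remark}

\begin{remark}\label{rm:nu}
For $\alpha>0$, the theorem also holds when $\nu<-1$, with $B$ given by the third line of \eqref{eq:B} and still assumed to diverge. In this case the condition $\nu\ge-1$ was used only for the integrability of the majorant. Choose an integer $m>-\nu$ and apply Markov's inequality to $\Pi_\lambda(\Pi_\lambda-1)\cdots(\Pi_\lambda-m+1)$, which has mean $\lambda^m$. For $Ax\ge2m$, this replaces the bound \eqref{eq:dom} by $(2s/x)^m$, and $s^{\nu+m-1}\rme^{-s}$ is integrable.
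\end{remark}

\begin{remark}\label{rm:emp}
The empirical process argument in \cite[Sec.\,4.7]{BNV} does not, as written, replace the martingale used in that paper. It bounds the uniform deviation of $\tY$ from its mean by $B^{-1}\sup_{x\ge\delta}\sum_{i}|I_{\{X_i\ge Ax\}}-p_x|$, where $I$ denotes an indicator and $p_x=\PP(X_1\ge Ax)$, and then estimates only the variance of this bound. However, the mean of the bound is at least $2Mp_\delta(1-p_\delta)/B$, which has a positive limit. The martingale proof in \cite{BNV} is not affected by this.
\end{remark}

\section{Conclusion}\label{sec:5}

The proof above shows where the limit shape comes from. On the scale $A$, the Poisson fluctuations vanish and the factor $\rme^{-a/t}$ in the mixing density tends to $1$. What is left is the gamma kernel $s^{\nu-1}\rme^{-s}$, whose tail integral is $\varphi_\nu$. The parameter $\alpha$ and the zero truncation affect the limit only through the normalizing constant, and the four choices of the vertical scale all amount to $B\sim M h^{-\nu}/Z(h)$. The passage from expected to random diagrams needs only monotonicity, the binomial variance and the condition $B\to\infty$.

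\end{document}
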